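\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\val}{\mathrm{val}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}

\title{Bilevel Optimization without Constraint Qualifications:\\ An Exact Reformulation with Chained Gap Functions\\ and Its Sharp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth single-level reformulations of constrained bilevel optimization rely on lower-level multipliers. When the lower-level constraints depend on the upper-level variable, multipliers can be missing precisely at the solution, and the reformulation can have the wrong optimal value. We determine when this requirement can be dropped. For a convex lower level with real analytic constraints, we construct an equivalent single-level problem under no constraint qualification. It has one smooth constraint, whose gradient is Hessian-free. The construction rests on a chain of gradient equations that characterizes optimality using at most one auxiliary point per nonlinear constraint, and this count is optimal. It also gives an exact reformulation of pessimistic bilevel optimization, whose inner problem always violates Slater's condition. We then locate the threshold: in a Denjoy--Carleman smoothness class, reformulations always exist if and only if the class is quasianalytic. In every other such class, and hence for $C^\infty$ data, the optimal value is not even a Borel function of the data. No penalty, relaxation or regularization scheme then computes it in general, however its limits are nested.
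\end{abstract}

\section{Introduction}

Bilevel optimization (BiO) models hyperparameter selection, adversarial learning and leader--follower games. In many of these models the upper-level (UL) variable changes the feasible set of the lower-level (LL) problem. We study
\begin{equation}\label{bio}
\min_{x\in X,\;y\in\R^m} F(x,y)\quad\mathrm{s.t.}\quad y\in S(x),
\end{equation}
where $S(x)$ is the possibly empty solution set of
\begin{equation}\label{ll}
\min_{y\in\R^m} f(x,y)\quad\mathrm{s.t.}\quad g(x,y)\le 0 .
\end{equation}
Throughout, $X\subset\R^n$ is closed, and $F$, $f$ and $g=(g_1,\dots,g_p)$ are continuously differentiable on $\R^n\times\R^m$. The functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex for $x\in X$. Boxes, balls and other simple constraints on $y$ are included in $g$. We write $\Gamma$ for the feasible set of \eqref{bio} and $\val$ for its optimal value.

The usual first step is to replace $y\in S(x)$ by explicit constraints. The value function reformulation \cite{yezhu} is always exact, but the value function is implicit and can be discontinuous. Smooth alternatives use the KKT system \cite{dempedutta}, a dual problem \cite{dempemehlitz}, or a proximal Lagrangian \cite{lvhba}. Yao, Yin, Zeng and Zhang \cite{source} obtained a particularly economical one: a doubly regularized gap function expresses LL optimality by a single smooth constraint with a Hessian-free gradient. Their equivalence theorem assumes that an LL multiplier exists at every point of $\Gamma$, and the other smooth reformulations need a hypothesis of the same kind.

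With coupled constraints this hypothesis is restrictive, as Dempe and Dutta \cite{dempedutta} pointed out. The UL player may prefer a decision at which the LL feasible set collapses. For instance, let
\begin{equation}\label{example}
X=[0,2],\qquad F=x,\qquad f=y,\qquad g=y^2-x^2(x-1).
\end{equation}
The solution is $(0,0)$, with value $0$. Multipliers exist only for $x>1$, so the KKT and gap function reformulations have value $1$. In pessimistic BiO the difficulty is built in, because the inner maximization carries a constraint that can never hold strictly. This leads to the question:
{\it When does bilevel optimization with a convex lower level reduce to smooth single-level optimization, if no constraint qualification is assumed?}

We answer it with an explicit reformulation and a matching impossibility theorem. The contributions are listed below, and earlier work is discussed further in Appendix~\ref{related}.

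\begin{itemize}
\item {\bf An exact reformulation with one smooth constraint and no constraint qualification.} For analytic LL constraints, LL optimality is equivalent to a finite chain of gradient equations (Theorem~\ref{chain}). A chained gap function turns these equations into one smooth constraint (Theorem~\ref{reform}). The number of auxiliary points in the chain is optimal (Theorem~\ref{points}).

\item {\bf The exact threshold of reformulability.} Within a Denjoy--Carleman class, reformulations always exist if and only if the class is quasianalytic (Theorem~\ref{dichotomy}). Beyond this threshold, every function with values in $[0,1]$ and $G_\delta$ sublevel sets is a hyper-objective (Theorem~\ref{universal}), and the optimal value is not Borel.

\item {\bf Pessimistic problems and complexity.} Pessimistic BiO with an analytic convex LL problem and a UL objective concave in $y$ has an exact smooth reformulation (Theorem~\ref{pess}). For polynomial data, the optimistic and pessimistic decision problems are $\exists\R$-complete (Corollary~\ref{etr}).
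\end{itemize}

\section{Chained gap function and equivalent reformulation}\label{sec2}

Following Rockafellar \cite{faithful}, call a convex function on $\R^m$ \emph{faithfully convex} if, whenever it is affine on a nondegenerate segment, it is affine on the whole line through that segment.

\begin{assumption}[{\bf LL constraints}]\label{ass}
For every $x\in X$ and every $i$, the function $g_i(x,\cdot)$ is faithfully convex.
\end{assumption}

All real analytic convex functions qualify, including convex polynomials, logistic losses and log-sum-exp functions. So do all strictly convex functions. The assumption places no condition on the feasible set or on the constraint gradients.

Let $p_0$ be the number of constraints that are nonaffine in $y$ for some $x\in X$, and fix an integer $k\ge\min\{m,p_0\}$. We use the auxiliary variable
\[
\xi=(z^1,\dots,z^{k+1},\theta^1,\dots,\theta^k,w^1,\dots,w^k)\in\Xi:=(\R^p_+)^{k+1}\times(\R^m)^{2k},
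\]
and set $w^0:=0$.

\begin{theorem}\label{chain}
Under Assumption~\ref{ass}, let $x\in X$. Then $y\in S(x)$ if and only if there is $\xi\in\Xi$ such that
\begin{subequations}\label{sys}
\begin{align}
&g(x,y)\le0,\qquad (z^j)\T g(x,y)=0, && j=1,\dots,k+1,\label{sysa}\\
&\nabla_y g(x,y)\T z^j=w^{j-1},\qquad \nabla_y g(x,\theta^j)\T z^j=w^j, && j=1,\dots,k,\label{sysb}\\
&\nabla_y f(x,y)+\nabla_y g(x,y)\T z^{k+1}=w^k.\label{sysc}
\end{align}
\end{subequations}
\end{theorem}

For $k=0$ this is the KKT system. In general, the $j$-th link forces $(z^j)\T g(x,\cdot)$ to vanish on the LL feasible set. Faithful convexity then makes its gradient orthogonal to all feasible directions at \emph{every} point of $\R^m$. The gradient at $\theta^j$ can therefore serve as a new normal vector in the next link. In example \eqref{example}, the solution $(0,0)$ is certified by $z^1=1$, $\theta^1=1/2$, $w^1=1$ and $z^2=0$.

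Differentiating \eqref{sys} would require Hessians, which gap functions avoid. Fix $\gamma_1,\gamma_2>0$. For $\alpha\in\{0,1\}$ define
\begin{align*}
\mathcal G^\alpha(x,y,z,w):=\max_{\eta\in\R^m,\,\lambda\in\R^p_+}\Big\{&\alpha\big(f(x,y)-f(x,\eta)\big)+\lambda\T g(x,y)-z\T g(x,\eta)\\
&-w\T(y-\eta)-\tfrac{1}{2\gamma_1}\|\eta-y\|^2-\tfrac1{2\gamma_2}\|\lambda-z\|^2\Big\},\\
\mathcal E(x,\theta,z,w):=\max_{\eta\in\R^m}\Big\{&z\T\big(g(x,\theta)-g(x,\eta)\big)-w\T(\theta-\eta)-\tfrac1{2\gamma_1}\|\eta-\theta\|^2\Big\}.
\end{align*}
Here $\mathcal G^1(x,y,z,0)$ is the doubly regularized gap function of \cite{source}. The \emph{chained gap function} is
\[
\mathcal H(x,y,\xi):=\mathcal G^1(x,y,z^{k+1},w^k)+\sum_{j=1}^k\Big[\mathcal G^0(x,y,z^j,w^{j-1})+\mathcal E(x,\theta^j,z^j,w^j)\Big].
\]

\begin{lemma}\label{gap}
On $X\times\R^m\times\Xi$, the function $\mathcal H$ is nonnegative and continuously differentiable, and it vanishes exactly at the solutions of \eqref{sys}. The gradient of each term is the partial gradient of its maximand at the unique maximizer. Thus $\nabla\mathcal H$ involves only values and first derivatives of $f$ and $g$.
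\end{lemma}

We arrive at the single-level problem
\begin{equation}\label{single}
\min_{(x,y,\xi)\in X\times\R^m\times\Xi}F(x,y)\quad\mathrm{s.t.}\quad\mathcal H(x,y,\xi)\le0 .
\end{equation}

\begin{theorem}\label{reform}
Under Assumption~\ref{ass}, the feasible set of \eqref{single} projects onto $\Gamma$. Hence \eqref{bio} and \eqref{single} have the same optimal value and the same global solutions $(x,y)$.
\end{theorem}

The auxiliary points cannot be dispensed with. Fix $x$ and $y\in S(x)$. Call a finite set $P\subset\R^m$ a \emph{first-order certificate} if $y$ solves every differentiable convex program with $p$ faithfully convex constraints whose values and gradients agree with those of $f(x,\cdot)$ and $g(x,\cdot)$ on $P\cup\{y\}$. Any test that proves optimality from first-order evaluations must evaluate the data on such a set.

\begin{theorem}\label{points}
Under Assumption~\ref{ass}, every LL solution has a first-order certificate with at most $\min\{m,p_0\}$ points. For every $p\ge1$ there is a convex quadratically constrained program with $p$ constraints and $m=2p-1$ variables whose solution has no first-order certificate with fewer than $p$ points.
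\end{theorem}

\begin{remark}
Theorem~\ref{reform} keeps the three features of the reformulation in \cite{source}: one constraint, a Hessian-free gradient, and no projection onto the coupled feasible set. It also covers minimax and generalized Nash lower levels whose players solve problems of the form \eqref{ll}. One adds a chained gap function for each player, with the other players' decisions as parameters. The results of this section are proved in Appendix~\ref{proofs2}.
\end{remark}

\section{Gap function-based penalty scheme}\label{sec3}

As in \cite{source}, we truncate the auxiliary variables and penalize the constraint. For $r,c>0$ let
\[
D_r:=\{(x,y,\xi)\in X\times\R^m\times\Xi:\|(x,y,\xi)\|\le r\}
\]
and
\begin{equation}\label{pen}
\val_{r,c}:=\min_{(x,y,\xi)\in D_r}\;F(x,y)+c\,\mathcal H(x,y,\xi),
\end{equation}
with $\min\emptyset=+\infty$. One gradient of this objective requires the solution of $2k+1$ independent unconstrained strongly convex problems in $\R^m$. The maximizers in $\lambda$ have the closed form $[z^j+\gamma_2g(x,y)]_+$.

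\begin{proposition}\label{penalty}
Under Assumption~\ref{ass},
\[
\val=\lim_{r\to\infty}\lim_{c\to\infty}\val_{r,c}.
\]
If \eqref{bio} has a solution, then for every sufficiently large $r$, each accumulation point of global solutions of \eqref{pen} as $c\to\infty$ projects to a global solution of \eqref{bio}.
\end{proposition}

The proof is in Appendix~\ref{proofs3}.

\section{Limits of single-level reformulation}\label{sec4}

One might hope that a better construction would remove Assumption~\ref{ass}, at least for very smooth data. We show that none can. The proofs are in Appendix~\ref{proofs4}.

\subsection{General setting}

{\bf Smoothness classes.} A \emph{weight sequence} is a nondecreasing log-convex sequence $M=(M_j)_{j\ge0}$ with $M_0=1$. The Denjoy--Carleman class $C^M$ consists of the smooth functions $u$ such that, on each compact set,
\[
|\partial^\alpha u|\le CH^{|\alpha|}M_{|\alpha|}\quad\text{for all }\alpha
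\]
for some constants $C,H$. The class is \emph{quasianalytic} if $\sum_jM_j/M_{j+1}=\infty$. The choice $M_j=j!$ gives the analytic functions. The Gevrey classes $M_j=(j!)^{s}$ with $s>1$ are not quasianalytic.

{\bf Reformulations.} We use a deliberately weak notion. A \emph{single-level reformulation} of a BiO problem consists of a closed set $C\subset\R^N$ and continuous maps $\tilde F:C\to\R$ and $\pi:C\to\R^n$ such that $\pi(\argmin_C\tilde F)$ is the set of optimal UL decisions. The dimension $N$ is arbitrary, and $C$ may involve complementarity constraints, integer variables or infinitely many continuous constraints.

{\bf Approximation schemes.} A function of the data $(F,f,g)$ is \emph{Borel} if it is measurable for the $\sigma$-algebra generated by point evaluations. Values and derivatives of the data are Borel. So are minima of continuous expressions in them over fixed closed sets. Limits of sequences of Borel functions are again Borel. The notion therefore covers penalty, relaxation, smoothing and truncation schemes, with their parameters sent to their limits in any order.

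All the difficulty already appears in the family
\begin{equation}\label{model}
\min_{x\in X,\,y}\;y_1\quad\mathrm{s.t.}\quad y\in S(x)=\argmin\big\{-y_2:\ y\in[0,1]^2,\ g(x,y)\le0\big\},
\end{equation}
with a single scalar function $g$. Call $g$ \emph{admissible} if it is smooth, it is convex in $y$, and the LL problem is feasible for every $x\in X$. The hyper-objective is $\varphi_g(x):=\min_{y\in S(x)}y_1$.

\subsection{Impossibility results}

Recall that a set is $G_\delta$ if it is a countable intersection of open sets.

\begin{theorem}\label{universal}
Let $X$ be compact and let $C^M$ be non-quasianalytic. A function $\varphi:X\to[0,1]$ equals $\varphi_g$ for some admissible $g\in C^M$ if and only if $\{x\in X:\varphi(x)\le a\}$ is $G_\delta$ for every $a$.
\end{theorem}

For example, the indicator function of the rationals in $[0,1]$ is the hyper-objective of a smooth BiO problem with a convex lower level.

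\begin{theorem}\label{dichotomy}
For a weight sequence $M$, the following are equivalent.
\begin{enumerate}[(i)]
\item The class $C^M$ is quasianalytic.
\item Every problem \eqref{bio} with data in $C^M$ has a single-level reformulation.
\item For all fixed $X$, $m$ and $p$, the optimal value of \eqref{bio} is a Borel function of the data in $C^M$.
\end{enumerate}
If (i) holds, then \eqref{single} is such a reformulation. If (i) fails, then (ii) and (iii) fail within the family \eqref{model} with $X=[0,1]$. In that case no Borel function $A$ satisfies $|A(g)-\val|<1/2$ for all admissible $g\in C^M$.
\end{theorem}

Thus two nested limits compute the optimal value on one side of the threshold, and no nesting of limits approximates it on the other side. The obstruction to reformulation also persists under other natural hypotheses.

\begin{proposition}\label{variants}
Let $C^M$ be non-quasianalytic. Each of the following classes contains a problem with no single-level reformulation:
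\begin{enumerate}[(i)]
\item problems with data in $C^M$, $m=p=1$ and a strongly convex LL objective;
\item problems with polynomial data that are affine in $y$, and an additional LL constraint $y\in Y$ with $Y$ compact and convex;
\item pessimistic problems with data in $C^M$, $F=y$ and LL feasible set $[0,1]$.
\end{enumerate}
\end{proposition}

Part (ii) explains why we describe the set $Y$ of \cite{source} by inequalities. Finally, KKT reformulations are known to create spurious local solutions \cite{dempedutta}. No reformulation of the feasible set avoids this, even for a linear LL problem.

\begin{proposition}\label{local}
Let $X=[-1,1]^2$, and let the LL problem be
\[
\min\{-x_2^2y:\ x_1^2y\le0,\ 0\le y\le1\}.
\]
For every closed $C\subset\R^N$ and every continuous surjection $\pi:C\to\Gamma$, there are $F\in C^\infty$ and a local minimizer of $F\circ\pi$ on $C$ whose image is not a local solution of \eqref{bio}.
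\end{proposition}

\section{Extension to pessimistic bilevel optimization}\label{sec5}

The pessimistic problem is
\begin{equation}\label{pbio}
\min_{x\in X}\ \varphi^{\rm pes}(x),\qquad \varphi^{\rm pes}(x):=\max_{y\in S(x)}F(x,y).
\end{equation}
Following the reduction in \cite{zeng,lss}, we give the UL player an extra variable $t\in\R$ and consider
\begin{equation}\label{inner}
\min_y\ -F(x,y)\quad\mathrm{s.t.}\quad g(x,y)\le0,\quad f(x,y)-t\le0 .
\end{equation}
The relevant $t$ is the LL optimal value, and there Slater's condition always fails. Ordinary multipliers may then be missing even if \eqref{ll} is regular \cite{parra}. Theorem~\ref{chain} does not need them. Let $\mathcal H^{\rm pes}(x,t,y,\xi)$ be the chained gap function of \eqref{inner}, with $k=\min\{m,p_0+1\}$.

\begin{theorem}\label{pess}
Let Assumption~\ref{ass} hold. For every $x\in X$, assume that $f(x,\cdot)$ is faithfully convex, $F(x,\cdot)$ is concave, and the feasible set of \eqref{ll} is nonempty and compact. Then
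\[
\varphi^{\rm pes}(x)=\min_{t,y,\xi}\big\{F(x,y):\mathcal H^{\rm pes}(x,t,y,\xi)\le0\big\}\qquad\text{for all }x\in X.
\]
Hence minimizing $F$ subject to $x\in X$ and $\mathcal H^{\rm pes}\le0$ gives the optimal value and all optimal UL decisions of \eqref{pbio}.
\end{theorem}

Recall that $\exists\R$ is the class of decision problems that reduce in polynomial time to the feasibility of a system of real polynomial inequalities. Deciding that feasibility is the basic complete problem.

\begin{corollary}\label{etr}
Let $F,f,g$ and the inequalities defining $X$ be polynomials with rational coefficients, with exponents written in unary. Under the promise that the LL problem is convex, deciding whether \eqref{bio} has a feasible point with objective at most a given rational $\tau$ is $\exists\R$-complete. The same holds for \eqref{pbio} under the hypotheses of Theorem~\ref{pess}.
\end{corollary}

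So these problems are no harder than single-level polynomial optimization, however degenerate the lower level is. Without convexity, polynomial BiO is $\Sigma_2^p$-hard \cite{bolte}. The proofs for this section are in Appendix~\ref{proofs5}.

\section{Discussion and conclusion}

A smooth single-level reformulation of BiO does not require a constraint qualification. For analytic constraints, a chain of gradient equations replaces the missing multiplier, for optimistic and pessimistic problems alike. In every non-quasianalytic class there is no replacement, and no approximation scheme recovers the optimal value of all instances.

{\bf Limitations and future work.} The equivalence concerns global solutions, and Proposition~\ref{local} shows that this restriction is unavoidable in general. We do not claim that a gradient method applied to \eqref{pen} finds global solutions, and we give no a priori bound on $r$. The proof uses convexity on all of $\R^m$. It would be useful to find a similarly short system for functions that are convex only on a domain, such as the relative entropy.

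\appendix
\section{Appendix}

Section~\ref{related} reviews further related work. Sections~\ref{proofs2}--\ref{proofs5} contain the proofs for Sections~\ref{sec2}--\ref{sec5}, in that order.

\subsection{Additional related work}\label{related}

{\bf Optimality without constraint qualifications.} Ben-Tal, Ben-Israel and Zlobec \cite{bbz} characterized optimality in convex programs through cones of directions of constancy. Abrams and Kerzner \cite{abrams} and Borwein and Wolkowicz \cite{bw} developed the iterative procedure now called facial reduction. The induction in our necessity proof is an instance of it. The cones in these conditions vary discontinuously with $x$, so the conditions are not smooth constraints. Sequential multiplier rules \cite{jld} hold in general but involve infinite sequences.

The closest precedent for Theorem~\ref{chain} is Ramana's exact dual \cite{ramana}, which encodes facial reduction for semidefinite programs in a system of polynomial size. It also applies to convex quadratic constraints after a semidefinite embedding. The new step here is to encode the constancy spaces of general analytic constraints by gradients at auxiliary points. For polynomial data, quantifier elimination also describes $\Gamma$, but its standard size bounds are exponential.

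{\bf Gap functions and pessimistic problems.} Regularized gap functions go back to Fukushima \cite{fukushima}, and Lemma~\ref{gap} adapts Lemmas 2.1 and 2.2 of \cite{source}. Bai, Zeng and Zhang \cite{bai} study the limiting stationarity of that reformulation under Mangasarian--Fromovitz conditions. Jiang et al.\ \cite{jiang} show that stronger regularity conditions, imposed at every $x$, cannot in general be restored by small perturbations. For pessimistic problems, Stein and Zemkoho \cite{steinzemkoho} study a multiplier-based single-level reformulation. Parra and Salas \cite{parra} show that the KKT form of the reduction in \cite{zeng} can fail, and they recover equivalence for an $\varepsilon$-relaxed problem.

{\bf Hardness.} Bolte, Le, Pauwels and Vaiter \cite{bolte} show that smooth unconstrained BiO is as hard as lower semicontinuous minimization. Theorem~\ref{universal} identifies the larger class of functions produced by one coupled convex constraint. Measuring difficulty by the number of nested limits is the viewpoint of the solvability complexity index \cite{hansen}. The relation between spurious local minima and non-open lifts, which underlies Proposition~\ref{local}, is studied in \cite{lkb}.

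\subsection{Proofs in Section~\ref{sec2}}\label{proofs2}

Except in the proof of Lemma~\ref{gap}, we fix $x\in X$ and omit it. For a continuously differentiable convex function $h$ on $\R^m$, define the subspace
\[
L(h):=\{d\in\R^m:\ \nabla h(\cdot)\T d\text{ is constant on }\R^m\}.
\]
The function $h$ is affine on every translate of $L(h)$, and any difference of two gradients of $h$ lies in $L(h)^\perp$.

\begin{lemma}\label{faith}
Let $h,g_1,\dots,g_p$ be continuously differentiable and faithfully convex.
\begin{enumerate}[(i)]
\item If $h$ is affine on a nondegenerate segment with direction $d$, then $d\in L(h)$.
\item For $z\ge0$, the function $z\T g$ is faithfully convex, and $L(z\T g)=\bigcap_{i:z_i>0}L(g_i)$.
\item For every $y\in\R^m$ and $a\in L(h)^\perp$, there are $t>0$ and $\theta\in\R^m$ with $\nabla h(\theta)=\nabla h(y)+ta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By faithful convexity, $h(y+td)=h(y)+ts$ for some $y$, some $s$ and all $t\in\R$. For any $\theta$, convexity gives
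\[
h(y)+ts\ge h(\theta)+\nabla h(\theta)\T(y+td-\theta)\qquad\text{for all }t\in\R .
\]
Letting $t\to\pm\infty$ shows that $\nabla h(\theta)\T d=s$.

(ii) Suppose $z\T g$ is affine on a nondegenerate segment with direction $d$. On this segment, each $g_i$ with $z_i>0$ is both convex and concave, hence affine. By (i), $d\in\bigcap_{i:z_i>0}L(g_i)$. This intersection is clearly contained in $L(z\T g)$. Both assertions follow.

(iii) Write $L=L(h)$. If $a=0$, take $\theta=y$. Otherwise consider
\[
D(u):=h(y+u)-h(y)-\nabla h(y)\T u\ge0 .
\]
If $D(u)=0$ with $u\neq0$, then $h$ is affine on $[y,y+u]$, so $u\in L$ by (i). Hence $\delta:=\min\{D(u):u\in L^\perp,\ \|u\|=1\}$ is positive.

Choose $t>0$ with $t\|a\|<\delta$. The function $D(u)-ta\T u$ vanishes at $0$ and is positive on the unit sphere of $L^\perp$. Its minimum over the unit ball of $L^\perp$ is therefore attained at a point $u$ with $\|u\|<1$. There
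\[
\nabla h(y+u)-\nabla h(y)-ta\in L .
\]
This vector also lies in $L^\perp$, so it is zero. Take $\theta=y+u$.
\end{proof}

We use the following theorem of the alternative \cite[Theorem~21.2]{rock}. Let $q_i$, $i\in I$, be a nonempty finite family of finite convex functions on an affine space $A$. Let $q_i$, $i\in I'$, be finitely many affine functions on $A$ that are simultaneously nonpositive at some point. Suppose that the system
\[
q_i<0\ \ (i\in I),\qquad q_i\le0\ \ (i\in I')
\]
has no solution in $A$. Then there are $u_i\ge0$ such that $\sum_iu_iq_i\ge0$ on $A$ and $u_i>0$ for some $i\in I$.

\subsubsection{Proof of Theorem~\ref{chain}}

Write $h_j:=(z^j)\T g$.

\emph{Sufficiency.} Let \eqref{sys} hold, let $y'\ne y$ be feasible, and put $d=y'-y$. We show by induction that $(w^j)\T d=0$ for $j=0,\dots,k$. This is clear for $j=0$. Suppose it holds for $j-1$. For $t\in[0,1]$ the point $y+td$ is feasible, so
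\[
0\ge h_j(y+td)\ge h_j(y)+t\nabla h_j(y)\T d=t\,(w^{j-1})\T d=0 .
\]
Thus $h_j$ vanishes on $[y,y']$. By Lemma~\ref{faith}(i) and (ii), $d\in L(h_j)$. Therefore
\[
(w^j)\T d=\nabla h_j(\theta^j)\T d=\nabla h_j(y)\T d=0,
\]
which completes the induction. Convexity, \eqref{sysa} and \eqref{sysc} now give
\[
f(y')\ge f(y')+h_{k+1}(y')\ge f(y)+h_{k+1}(y)+(w^k)\T d=f(y).
\]

\emph{Necessity.} Let $y$ be optimal, and put $z^0=0$, so that $h_0=0$. Suppose that for some $j\ge0$ we have constructed $z^1,\dots,z^j\ge0$ and $\theta^0,\dots,\theta^{j-1}$ with
\begin{equation}\label{partial}
h_{i+1}(y)=0,\qquad\nabla h_{i+1}(y)=\nabla h_i(\theta^i),\qquad 0\le i<j .
\end{equation}
For $j=0$ there is nothing to construct. Let
\[
L_j:=L(h_j),\qquad J_j:=\{i:L_j\not\subset L(g_i)\}.
\]
The constraints with $i\notin J_j$ are affine on $y+L_j$ and hold at $y$. Since $y$ is optimal, the system
\[
f-f(y)<0,\qquad g_i<0\ \ (i\in J_j),\qquad g_i\le0\ \ (i\notin J_j)
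\]
has no solution in $y+L_j$. The theorem of the alternative gives $u_0\ge0$ and $u\in\R^p_+$ such that
\[
q:=u_0\big(f-f(y)\big)+u\T g\ge0\quad\text{on }y+L_j,
\]
and either $u_0>0$ or $u_i>0$ for some $i\in J_j$.

Since $q(y)=u\T g(y)\le0$, we have $u\T g(y)=0$, and $y$ minimizes $q$ on $y+L_j$. Hence $\nabla q(y)\in L_j^\perp$. By Lemma~\ref{faith}(ii) and (iii), there are $t>0$ and $\theta^j$ with $\nabla h_j(\theta^j)=\nabla h_j(y)+t\nabla q(y)$. Set $z^{j+1}:=z^j+tu$. Then
\begin{equation}\label{step}
h_{j+1}(y)=0,\qquad tu_0\nabla f(y)+\nabla h_{j+1}(y)=\nabla h_j(\theta^j).
\end{equation}

If $u_0=0$, then \eqref{partial} holds with $j+1$ in place of $j$, and we repeat the step. In this case Lemma~\ref{faith}(ii) gives
\[
L_{j+1}=L_j\cap\bigcap_{i:u_i>0}L(g_i).
\]
Since $u_i>0$ for some $i\in J_j$, both $L_{j+1}\subsetneq L_j$ and $J_{j+1}\subsetneq J_j$. Initially $\dim L_0=m$ and $|J_0|\le p_0$. So this case occurs at most $\min\{m,p_0\}$ times.

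We therefore reach an index $j\le k$ with $u_0>0$. Divide $z^1,\dots,z^{j+1}$ by $tu_0$, which preserves \eqref{partial}, and then set $w^i:=\nabla h_i(\theta^i)$. Now \eqref{partial} and \eqref{step} are the system \eqref{sys} with $j$ links. Prepending $k-j$ links with zero multipliers gives \eqref{sys} with $k$ links. \qed

\subsubsection{Proofs of Lemma~\ref{gap} and Theorem~\ref{reform}}

The maximand of $\mathcal G^\alpha$ is strongly concave in $(\eta,\lambda)$ and vanishes at $(y,z)$. So $\mathcal G^\alpha\ge0$, with equality exactly when $(y,z)$ is the maximizer. By the first-order optimality condition, this means
\[
\alpha\nabla_yf(x,y)+\nabla_yg(x,y)\T z=w,\qquad g(x,y)\le0,\qquad z\T g(x,y)=0 .
\]
In the same way $\mathcal E\ge0$, with equality exactly when $\nabla_yg(x,\theta)\T z=w$. Hence $\mathcal H\ge0$, and $\mathcal H=0$ is equivalent to \eqref{sys}.

Each term has the form $V(a)=\max_{b\in B}\Phi(a,b)$. Here $B$ is a fixed closed convex set, $\Phi$ is continuously differentiable, and $\Phi(a,\cdot)$ is strongly concave with a modulus independent of $a$. For a fixed $b_0\in B$, the distance from the maximizer $b(a)$ to $b_0$ is at most a constant times $\|\nabla_b\Phi(a,b_0)\|$. So $b(\cdot)$ is locally bounded, and by uniqueness it is continuous. The inequalities
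\[
\Phi(a',b(a))-\Phi(a,b(a))\le V(a')-V(a)\le\Phi(a',b(a'))-\Phi(a,b(a'))
\]
now give
\[
V(a')=V(a)+\nabla_a\Phi(a,b(a))\T(a'-a)+o(\|a'-a\|)
\]
for $a,a'$ in the domain. The gradient in this expansion is continuous in $a$. This proves Lemma~\ref{gap}. Theorem~\ref{reform} follows by combining it with Theorem~\ref{chain}. \qed

\subsubsection{Proof of Theorem~\ref{points}}

Take $k=\min\{m,p_0\}$. The system \eqref{sys} involves only values and gradients at $y,\theta^1,\dots,\theta^k$. It therefore holds for every program that agrees with the given one to first order at these points. The sufficiency part of Theorem~\ref{chain}, which is valid for any $k$, shows that $\{\theta^1,\dots,\theta^k\}$ is a certificate.

For the lower bound, write $y=(u,v)\in\R^p\times\R^{p-1}$ and $v_0:=0$. Consider
\[
f=u_p-v_{p-1},\qquad g_1=\|u\|^2,\qquad g_{j+1}=u_j-v_{j-1}+v_j^2\quad(1\le j\le p-1).
\]
Feasibility forces $u=0$, and then $v_1=0$, $v_2=0$, and so on. So $y=0$ is the solution.

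Let $P$ have fewer than $p$ points. Their $u$-components lie in a proper subspace $W$ of $\R^p$. Replace $g_1$ by $\|\mathrm{Proj}_Wu\|^2$. This changes no value or gradient on $P\cup\{0\}$. Choose a nonzero $a\in W^\perp$ whose first nonzero coordinate $a_i$ is negative. For small $t>0$ set
\[
u=ta,\qquad v_j=0\quad(j<i),\qquad v_j=\sqrt{v_{j-1}-ta_j}\quad(i\le j\le p-1).
\]
By induction on $j\ge i$, these numbers are well defined for small $t$, and $v_j/t\to\infty$ as $t\downarrow0$. The point $(u,v)$ satisfies all modified constraints with equality. Its objective value $ta_p-v_{p-1}$ is negative for small $t$: if $i=p$ it equals $ta_p<0$, and if $i<p$ the second term dominates. Thus $0$ does not solve the modified program, and $P$ is not a certificate. \qed

\subsection{Proofs in Section~\ref{sec3}}\label{proofs3}

\emph{Proof of Proposition~\ref{penalty}.} Fix $r$, and let $\val_r$ be the minimum of $F$ over $D_r\cap\{\mathcal H=0\}$. If this set is empty, then $\mathcal H$ is bounded away from zero on the compact set $D_r$, and $\val_{r,c}\to+\infty=\val_r$.

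Otherwise $\val_{r,c}$ is nondecreasing in $c$ and at most $\val_r$. A minimizer of \eqref{pen} then satisfies
\[
F\le\val_{r,c}\le\val_r,\qquad c\,\mathcal H\le\val_r-\min_{D_r}F .
\]
So every accumulation point as $c\to\infty$ has $\mathcal H=0$ and $F=\val_r$. Accumulation points exist by compactness, and hence $\val_{r,c}\to\val_r$.

By Theorem~\ref{reform}, $\val_r$ decreases to $\val$ as $r\to\infty$. It equals $\val$ as soon as $D_r$ contains a solution of \eqref{single}. \qed

\subsection{Proofs in Section~\ref{sec4}}\label{proofs4}

We use three classical facts.
\begin{enumerate}[(F1)]
\item If $C^M$ is quasianalytic, then a function in $C^M(\R)$ that vanishes on a nondegenerate interval vanishes identically \cite[Theorem~1.3.8]{hormander}.
\item Otherwise there is a smooth compactly supported $u\ge0$ with $\int u=1$ and $|u^{(j)}|\le2^jM_j$ for all $j$. This is \cite[Theorem~1.3.5]{hormander} with $a_0=1$ and $a_j=M_{j-1}/M_j$.
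\item A \emph{tree} is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. Give the set of trees the topology of pointwise convergence of indicator functions. Then the set of trees with an infinite branch is not Borel \cite[Theorem~27.1]{kechris}.
\end{enumerate}

The set $\pi(\argmin_C\tilde F)$ is a continuous image of a closed subset of $\R^N$, so it is a countable union of compact sets. By the Baire category theorem, neither the irrationals in $[0,1]$ nor the space $\N^\N$ is such a union. A problem whose set of optimal UL decisions is homeomorphic to one of them therefore has no single-level reformulation.

\subsubsection{An auxiliary lemma}

\begin{lemma}\label{series}
Let $C^M$ be non-quasianalytic. Let $U_1,U_2,\dots$ be open boxes in a bounded subset of $\R^n$, and let $\ell_1,\ell_2,\dots$ be affine functions on $\R^m$ with uniformly bounded coefficients. There are functions $\psi_i(x,y)$ with the following properties. For every $I\subset\N$, the function $g_I:=\sum_{i\in I}\psi_i$ is nonnegative, belongs to $C^M$, is convex in $y$, and satisfies
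\[
g_I(x,y)\le0\iff\ell_i(y)\le0\ \text{ for all }i\in I\text{ with }x\in U_i .
\]
Moreover, $g_I(x,y)$ depends continuously on $I\in\{0,1\}^\N$.
\end{lemma}

\begin{proof}
Translate the function $u$ from (F2) so that the minimum of its support is $0$, and put
\[
\beta(t):=\int_{-\infty}^t(t-s)u(s)\,ds .
\]
Then $\beta$ is convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$. It satisfies $|\beta^{(j)}(t)|\le(1+|t|)2^jM_j$ for all $j\ge0$. For $U_i=\prod_{l=1}^n(b_{il},b'_{il})$ define
\[
\psi_i(x,y):=2^{-i}\beta(\ell_i(y))\prod_{l=1}^n\beta(x_l-b_{il})\,\beta(b'_{il}-x_l).
\]
This function is nonnegative and convex in $y$. It is positive exactly when $x\in U_i$ and $\ell_i(y)>0$.

Log-convexity and $M_0=1$ give $M_jM_{j'}\le M_{j+j'}$. By the Leibniz rule, on each compact set
\[
|\partial^\alpha\psi_i|\le2^{-i}CH^{|\alpha|}M_{|\alpha|},
\]
with $C$ and $H$ independent of $i$ and $\alpha$. So the series and all its derivatives converge locally uniformly, and uniformly in $I$. All the claims follow.
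\end{proof}

\subsubsection{Proof of Theorem~\ref{universal}}

\emph{Necessity.} Let $K(x)$ be the LL feasible set, and put
\[
v(x):=\min\{-y_2:y\in K(x)\},\qquad v_a(x):=\min\{-y_2:y\in K(x),\ y_1\le a\}.
\]
The map $K$ has a compact graph over $X$, so $v$ and $v_a$ are lower semicontinuous. We have $\varphi_g(x)>a$ if and only if $v_a(x)>v(x)$. Hence
\[
\{\varphi_g>a\}=\bigcup_{b\in\mathbb Q}\{v_a>b\}\cap\{v\le b\}.
\]
Each set in this union is the intersection of a relatively open set and a closed set, so it is a countable union of closed sets. Thus $\{\varphi_g\le a\}$ is $G_\delta$.

\emph{Sufficiency.} For each rational $a\in[0,1)$, write $\{\varphi>a\}$ as a countable union of closed, possibly empty, sets. List all these sets as $C_1,C_2,\dots$, and let $a_j$ be the level belonging to $C_j$. Then
\[
\varphi(x)=\sup\{a_j:x\in C_j\},\qquad\sup\emptyset:=0 .
\]
Consider the triples $(x,y_1,b)\in X\times[0,1]\times\{0,1\}^\N$ such that $b_j=1$ implies $x\in C_j$ and $y_1\ge a_j$. They form a compact set. Let $E\subset X\times[0,1]^2$ be its image under the continuous map
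\[
(x,y_1,b)\mapsto\Big(x,\ y_1,\ \sum_{j\ge1}2^{-j}b_j\Big).
\]
Then $E$ is compact, and each section $E(x)$ is nonempty.

The maximum of $y_2$ over $E(x)$ is $s(x):=\sum_{j:x\in C_j}2^{-j}$. It is attained only when $b_j=1$ for every $j$ with $x\in C_j$, and this choice is allowed exactly when $y_1\ge\varphi(x)$. So the maximizers of $y_2$ over $E(x)$, and hence over $\conv E(x)$, form the segment
\begin{equation}\label{face}
[\varphi(x),1]\times\{s(x)\}.
\end{equation}

It remains to realize $\conv E(x)$ as the LL feasible set. List all pairs $(U_i,\ell_i)$ such that:
\begin{itemize}
\item $U_i$ is an open box that meets $X$, with rational vertices and sides of length at most $1$;
\item $\ell_i$ is affine with rational coefficients in $[-1,1]$;
\item $\ell_i\le0$ on $E(x)$ for all $x\in U_i\cap X$.
\end{itemize}
Let $g=g_\N$ be given by Lemma~\ref{series}, and let $x\in X$. If $y\in\conv E(x)$, then $g(x,y)\le0$.

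If $y\notin\conv E(x)$, strict separation gives an affine $\ell$ with rational coefficients in $[-1,1]$ such that $\ell(y)>0$ and $\ell<0$ on $E(x)$. Since $E$ is compact, $\ell<0$ on $E(x')$ for all $x'\in X$ near $x$. So $(U,\ell)$ is on the list for some box $U\ni x$, and $g(x,y)>0$.

Thus $g$ is admissible, $S(x)$ is the segment \eqref{face}, and $\varphi_g=\varphi$. \qed

\subsubsection{Proof of Theorem~\ref{dichotomy}}

\emph{Suppose (i) holds.} The restriction of $g_i(x,\cdot)$ to a line belongs to $C^M(\R)$. If it agrees with an affine function on an interval, then it agrees with that function everywhere, by (F1). So Assumption~\ref{ass} holds, and Theorem~\ref{reform} gives (ii).

For (iii), take $k=\min\{m,p\}$. By continuity, the maxima defining $\mathcal H$ and the minimum in \eqref{pen} are suprema and infima over countable sets that do not depend on the data. Hence $\val_{r,c}$ is Borel. By Proposition~\ref{penalty}, so is $\val$.

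\emph{Suppose (i) fails,} and let $X=[0,1]$. The indicator function of the rationals has $G_\delta$ sublevel sets. By Theorem~\ref{universal} it equals $\varphi_g$ for an admissible $g\in C^M$. The optimal UL decisions are then the irrationals in $[0,1]$, so (ii) fails.

To disprove (iii), choose a nonempty open interval $I_s$ for each finite sequence $s$ of natural numbers, as follows. Let $I_\emptyset=(-1,2)$. For each $s$, let the intervals $I_{(s,i)}$, $i\in\N$, be pairwise disjoint, with length at most $2^{-|s|}$ and with closures in $I_s\cap(0,1)$. Here $|s|$ is the length of $s$.

Apply Lemma~\ref{series} to the intervals $I_s$ and the functions $\ell_s(y)=y_2-2^{-|s|}y_1$. For a tree $T$, let $g_T$ be the sum over $s\in T$, and put
\[
t_T(x):=\inf\{2^{-|s|}:s\in T,\ x\in I_s\}\in[0,1].
\]
The LL feasible set of \eqref{model} is $\{y\in[0,1]^2:y_2\le t_T(x)y_1\}$, so $g_T$ is admissible. There are two cases:
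\begin{itemize}
\item If $t_T(x)>0$, then $S(x)=\{(1,t_T(x))\}$ and $\varphi_{g_T}(x)=1$.
\item If $t_T(x)=0$, then $S(x)=[0,1]\times\{0\}$ and $\varphi_{g_T}(x)=0$.
\end{itemize}

Sibling intervals are disjoint, so the sequences $s$ with $x\in I_s$ are initial segments of one another. Thus $t_T(x)=0$ produces an infinite branch of $T$. Conversely, along an infinite branch the closures of the intervals are nested compact sets. Their common point $x$ lies in $[0,1]$ and in all of these intervals, so $t_T(x)=0$. We conclude that
\[
\val=\begin{cases}0,&\text{if $T$ has an infinite branch},\\ 1,&\text{otherwise.}\end{cases}
\]

Every point evaluation of $g_T$ is continuous in $T$. If $A$ is a Borel function of $g$, then $T\mapsto A(g_T)$ is therefore Borel. If also $|A(g_T)-\val|<1/2$ for all $T$, then $\{T:A(g_T)<1/2\}$ is the set of trees with an infinite branch. This contradicts (F3). So no such $A$ exists, and in particular (iii) fails. \qed

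\subsubsection{Proofs of Propositions~\ref{variants} and \ref{local}}

\emph{Proof of Proposition~\ref{variants}.} Let $X=[0,1]$, let $T$ be the tree of all finite sequences, and write $t=t_T$. Map each $\sigma\in\N^\N$ to the unique point that lies in $I_s$ for all initial segments $s$ of $\sigma$. This map is a bijection onto $\{t=0\}$. It is continuous because the lengths of the intervals tend to zero. Its inverse is continuous because the intervals are open and siblings are disjoint. So $\{t=0\}$ is homeomorphic to $\N^\N$.

Lemma~\ref{series}, applied with $\ell_s(y)=y-2^{-|s|}$, gives a nonnegative $\hat g\in C^M$ that is convex in $y\in\R$ and vanishes exactly when $y\le t(x)$.

For (i), take $F=y$, $f=(y-1)^2$ and $g=\hat g$. Then $S(x)=\{t(x)\}$. For (iii), take $F=y$ and $f=\hat g$ on $[0,1]$. Then $S(x)=[0,t(x)]$ and $\varphi^{\rm pes}=t$. In both cases the set of optimal UL decisions is $\{t=0\}$.

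For (ii), let $E$ be the set built in the proof of Theorem~\ref{universal} for the indicator function of the rationals. Put
\[
Y:=\conv\{(y_1,y_2,x,x^2):(x,y_1,y_2)\in E\}.
\]
Take $F=y_1$, $f=-y_2$, and the LL constraints $y\in Y$, $y_3=x$ and $y_4=x^2$. A convex combination of points $(x_i,x_i^2)$ with positive weights equals $(x,x^2)$ only if every $x_i=x$. So the feasible pairs $(y_1,y_2)$ form $\conv E(x)$. By \eqref{face}, the optimal UL decisions are the irrationals in $[0,1]$. \qed

\medskip
\emph{Proof of Proposition~\ref{local}.} We have
\[
S(x)=\begin{cases}\{0\},&x_1\ne0,\\ \{1\},&x_1=0,\ x_2\ne0,\\ [0,1],&x=0.\end{cases}
\]
Choose $\bar c\in C$ with $\pi(\bar c)=(0,0,0)$, and a compact neighborhood $U$ of $\bar c$ in $C$. The set $K:=\pi(U)$ is a compact subset of $\Gamma$.

For each integer $j\ge1$, the point $(0,1/j,0)$ is not in $\Gamma$, so it is not in $K$. Since $K$ is closed, there is $\varepsilon_j\in(0,1/j)$ with $(\varepsilon_j,1/j,0)\notin K$. These points lie in $\Gamma$ and converge to the origin.

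Every closed set is the zero set of a nonnegative smooth function. Let $\rho$ be such a function for $K$, and take $F=-\rho$. Then $F\circ\pi=0$ on $U$, so $\bar c$ is a local minimizer. But $F(\varepsilon_j,1/j,0)<0=F(0,0,0)$ for all $j$, so the origin is not a local solution of \eqref{bio}. \qed

\subsection{Proofs in Section~\ref{sec5}}\label{proofs5}

\emph{Proof of Theorem~\ref{pess}.} Fix $x\in X$, and let $v(x)$ be the optimal value of \eqref{ll}. By compactness, \eqref{inner} has a solution exactly when $t\ge v(x)$. The value of $F$ at its solutions is nondecreasing in $t$. At $t=v(x)$ the feasible set of \eqref{inner} is $S(x)$, so this value is $\varphi^{\rm pes}(x)$. Therefore
\[
\varphi^{\rm pes}(x)=\min_{t,y}\{F(x,y):y\text{ solves }\eqref{inner}\}.
\]
Problem \eqref{inner} has a convex objective and faithfully convex constraints, of which at most $p_0+1$ are nonaffine in $y$. By Theorem~\ref{chain} and Lemma~\ref{gap}, applied with the parameter $(x,t)$, a point $y$ solves it if and only if $\mathcal H^{\rm pes}(x,t,y,\xi)\le0$ for some $\xi$. \qed

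\medskip
\emph{Proof of Corollary~\ref{etr}.} Convex polynomials are faithfully convex. Take $k=m$. By Theorem~\ref{chain}, the optimistic question is equivalent to the feasibility of
\[
x\in X,\qquad F(x,y)\le\tau,\qquad\xi\in\Xi,\qquad\text{and the system \eqref{sys}}.
\]
This is a polynomial system that can be written down in polynomial time. For the pessimistic question, use the system \eqref{sys} for \eqref{inner} and the proof of Theorem~\ref{pess}. So both questions lie in $\exists\R$.

For hardness, take $F=f=0$, $\tau=0$ and the LL feasible set $[0,1]$. Both questions then ask whether $X$ is nonempty, which is $\exists\R$-complete. \qed

\end{document}
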